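\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\ox{\bar{x}}
\def\la{\langle}
\def\ra{\rangle}
\def\tto{\rightrightarrows}
\def\gph{\mathop{\rm gph}}
\def\dom{\mathop{\rm dom}}
\def\dist{\mathop{\rm dist}}
\def\h{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\bf A MAXIMUM PRINCIPLE FOR CALM MINIMIZERS OF\\ DISCONTINUOUS SUBANALYTIC DIFFERENTIAL INCLUSIONS,\\ WITH APPLICATIONS TO SWEEPING PROCESSES AND DRY FRICTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\sc Abstract.} We prove a maximum principle for autonomous differential inclusions whose graph is closed and globally subanalytic, for instance semialgebraic. It applies to every Lipschitzian calm local minimizer. The velocity mapping need not be continuous, bounded, or convex-valued, and nothing is assumed about how the minimizer meets the discontinuities. The key fact is that every such mapping is Lipschitzian along a family of flows that spans the strata of a finite stratification. We obtain a bounded adjoint function satisfying an Euler-Lagrange inclusion on each stratum, a junction condition at every instant, and constancy of the Hamiltonian. The Hamiltonian is maximized over the velocities tangent to the stratum, and over all velocities in the convex-valued case. For strong local minimizers with fixed initial and free terminal state, calmness is verified in two classes: sweeping processes over uniformly prox-regular sets with control-dependent dry friction, and Filippov systems with diagonally dominant switching. The first class needs no constraint qualification and contains the exact model of any number of disk robots.}

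\section{Introduction and Overview}\label{intro}

Moreau's sweeping process describes a point that is kept inside a set $C\subset\R^n$ by normal reactions. Its controlled version reads
\begin{equation}\label{SP}
-\dot x(t)\in N\big(x(t);C\big)+g\big(x(t),u(t)\big),\quad u(t)\in U\;\mbox{ for a.e. }t\in[0,T].
\end{equation}
The right-hand side is discontinuous in $x$, so the necessary optimality conditions for Lipschitzian differential inclusions \cite{cl,m-book,v} do not apply.

Conditions for \eqref{SP} have been obtained by discrete approximations \cite{cmnp,mn} and by penalization \cite{bbr,cz,pfs}. These works produce an adjoint arc of bounded variation. They describe $C$ by inequalities and impose qualification conditions on the active gradients, such as positive linear independence or diagonal dominance of the Gram matrix. Direct differentiation of the dynamics is not available in general, since the solution map may fail to be directionally differentiable even for polyhedra \cite{bc}.

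Mordukhovich and Nguyen \cite{mn} treated a polyhedron $C$ and a nonsmooth Lipschitzian perturbation $g$. Their motivation was a model of disk robots subject to dry friction. Two features of that model remain outside their theorem. The set of nonoverlapping configurations is curved, and its active constraints can be linearly dependent. Also, Coulomb's force $-\mu v/|v|$ is discontinuous, with derivatives that blow up near $v=0$.

Similar obstacles occur elsewhere in discontinuous control. The hybrid maximum principles of \cite{bbt,cv,sus} require finitely many switchings, while sliding and stick-slip motions can switch on an infinite set. For one-sided Lipschitzian inclusions, the conditions in \cite{mt} concern the discrete approximations. All this leads to one question: {\em what is the adjoint equation of a discontinuous inclusion along a trajectory whose switching structure is unknown?}

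We answer it for subanalytic data under calmness. Consider the problem $(P)$:
\begin{equation}\label{P}
\mbox{minimize }\;\ell\big(x(0),x(T)\big)\;\mbox{ subject to }\;\dot x(t)\in F\big(x(t)\big)\;\mbox{ for a.e. }t\in[0,T],
\end{equation}
where $\ell$ is locally Lipschitzian and $F\colon\R^n\tto\R^n$ has a closed globally subanalytic graph. There are three main results.
\begin{itemize}
\item Every ball has a finite stratification whose tangent spaces are spanned by Lipschitzian vector fields along which $F$ is Lipschitzian, uniformly across the strata (Theorem~\ref{strat}).
\item Every Lipschitzian calm local minimizer has one bounded adjoint function that satisfies the adjoint equation against all these fields, together with Euler-Lagrange, maximization, and Hamiltonian constancy conditions (Theorem~\ref{main}). For a global minimizer with a Lipschitzian value function, the adjoint function can be chosen as minus a generalized gradient of the value with respect to forcing (Theorem~\ref{sens}).
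\item For strong local minimizers with fixed initial and free terminal state, calmness is automatic for prox-regular sweeping processes with dry friction and for diagonally dominant Filippov systems (Corollary~\ref{cor}).
\end{itemize}

No bound on the variation of the adjoint function is used, and none holds in this generality. The conditions also have limits. They contain no explicit sign restriction on the jumps of the adjoint function normal to the strata, such as those in \cite{bbr,pfs}. Thus they do not supersede those results where the latter apply. Noncalm problems are not covered.

The main geometric tool is the Lipschitz stratification of Mostowski \cite{mos} and Parusi\'nski \cite{par}. Parusi\'nski's construction already involves estimating a subanalytic function along stratified vector fields, and generic Lipschitz continuity of semialgebraic multifunctions is known \cite{dp}. We need estimates that stay uniform near the exceptional set, and we get them by stratifying the cone over the graph of $F$. Control problems on stratified domains were introduced in \cite{bh}. Exact penalization under calmness is due to Clarke \cite{cl}, and time changes for discontinuous Lagrangians are used in \cite{aab,bm}. Testing the adjoint equation with vector fields goes back to Noether's theorem.

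Section~\ref{assump} states the assumptions. Section~\ref{tools} contains two lemmas on generalized differentiation. Section~\ref{geom} constructs the stratification, and Section~\ref{optim} proves the optimality conditions. Section~\ref{sweep} verifies calmness for the two classes above, and Section~\ref{applic} returns to the robot model.

\section{Calm Minimizers and Standing Assumptions}\label{assump}

We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball, and put $\dist(v;\emptyset):=\infty$. A set is called {\em tame} if it is globally subanalytic, and a mapping is tame if its graph is. Semialgebraic sets and compact subanalytic sets are tame. We use the following facts from \cite{dm}. A set defined from tame sets by a first-order formula is tame. Tame sets are Borel and have finitely many connected components, each of them tame. A bounded tame function of one variable has one-sided limits.

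\begin{definition}[\bf calm local minimizers]\label{calm}
A trajectory $\ox(\cdot)$ of the inclusion in \eqref{P} is a {\sc calm local minimizer} of $(P)$ with constant $K>0$ if there is $\varepsilon>0$ such that
\begin{equation}\label{calm1}
\ell\big(\ox(0),\ox(T)\big)\le\ell\big(x(0),x(T)\big)+K\int_0^T\dist\big(\dot x(t);F(x(t))\big)\,dt
\end{equation}
for every Lipschitzian arc $x(\cdot)$ with $\|x-\ox\|_{W^{1,1}}\le\varepsilon$.
\end{definition}

The standing assumptions are as follows.\\[1ex]
{\bf(H1)} The graph of $F$ is closed and tame.\\
{\bf(H2)} The function $\ell$ is locally Lipschitzian.\\
{\bf(H3)} The arc $\ox(\cdot)$ is Lipschitzian and is a calm local minimizer of $(P)$ with constant $K$.\\[1ex]
Empty values of $F$ are allowed, so state constraints can be included in $\dom F$. An endpoint constraint $(x(0),x(T))\in S$ is covered when \eqref{calm1} holds after a multiple of $\dist(\cdot\,;S)$ is added to the cost.

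\section{Preliminaries from Generalized Differentiation}\label{tools}

We denote by $\widehat\partial f$ and $\partial f$ the regular and limiting subdifferentials, and by $N(z;A)$ the limiting normal cone; see \cite{m-book,rw}.

\begin{lemma}[\bf subgradients of blow-ups]\label{blow}
Let $f$ be Lipschitzian around $\bar z\in\R^m$, let $\tau_i\downarrow0$, and suppose that $f_i(z):=[f(\bar z+\tau_iz)-f(\bar z)]/\tau_i$ converges locally uniformly to $f^0$. Then $\widehat\partial f^0(z)\subset\partial f(\bar z)$ for every $z\in\R^m$.
\end{lemma}
{\bf Proof.} Any $\xi\in\widehat\partial f^0(z)$ equals $\nabla\phi(z)$ for a ${\cal C}^1$ function $\phi$ such that $f^0-\phi$ has a strict local minimum at $z$. Then $f_i-\phi$ has local minimizers $z_i\to z$. Hence $\nabla\phi(z_i)\in\widehat\partial f(\bar z+\tau_iz_i)$, and we let $i\to\infty$. \h

\medskip
Bounded adjoint functions are only weakly compact, and weak limits destroy nonconvex pointwise relations. The next lemma avoids them. Linearizing before taking limiting normals is a known device in finite dimensions \cite{gf}. For complementarity constraints in Lebesgue spaces, pointwise nonconvex multiplier conditions were obtained by a different argument in \cite{hw}.

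\begin{lemma}[\bf multipliers for homogeneous integrands]\label{mult}
Let $\psi\colon[0,T]\times\R^m\to\R$ be measurable in $t$, and positively homogeneous and Lipschitzian in $y$ with a constant depending arbitrarily on $t$. Put $\Sigma(t):=\partial_y\psi(t,0)$, and let $\ell^0\colon\R^k\to\R$ be Lipschitzian. Let ${\cal V}\ni0$ be a convex cone in $L^\infty([0,T];\R^m)\times\R^k\times\R$. Suppose that for each $(y,a,r)\in{\cal V}$ the function $t\mapsto\max_{\xi\in\Sigma(t)}|\la\xi,y(t)\ra|$ is essentially bounded and
$$
\int_0^T\psi\big(t,y(t)\big)dt+\ell^0(a)+r\ge0.
$$
Then there are a measurable selection $\xi(t)\in\Sigma(t)$ and a limit $a^*$ of regular subgradients of $\ell^0$ such that
\begin{equation}\label{mult1}
\int_0^T\la\xi(t),y(t)\ra dt+\la a^*,a\ra+r\ge0\;\mbox{ for all }(y,a,r)\in{\cal V}.
\end{equation}
\end{lemma}
{\bf Proof.} By homogeneity, $\widehat\partial_y\psi(t,y)\subset\Sigma(t)$ for all $y$. The compact-valued mapping $\Sigma$ is measurable \cite[Chapter~14]{rw}. Choose measurably a matrix $A(t)$ with rows in $\Sigma(t)\cup\B$ and with $|\det A(t)|$ maximal. It is invertible. By Cramer's rule, each element of $\Sigma(t)$ is a combination of its rows with coefficients in $[-1,1]$. After the substitution $y\mapsto A(t)y$, the functions in ${\cal V}$ remain bounded and $\psi(t,\cdot)$ is $\sqrt m$-Lipschitzian. The conclusion is invariant under this substitution, so we assume it has been made.

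On the Hilbert space $X:=L^2([0,T];\R^m)\times\R^k$ define
$$
I(y,a):=\int_0^T\psi\big(t,y(t)\big)dt+\ell^0(a),\qquad\nu(z):=\inf\big\{I\big(z+(y,a)\big)+r\;\big|\;(y,a,r)\in{\cal V}\big\}.
$$
Since $I$ is Lipschitzian and $0\le\nu(0)\le I(0)$, the function $\nu$ is finite and Lipschitzian. By the density theorem \cite[Theorem~1.3.1]{clsw}, it has a proximal subgradient $z^*=(\xi,a^*)$ at some point $z$. Lipschitz continuity then gives $c>0$ with
\begin{equation}\label{prox}
\nu(z+d)\ge\nu(z)+\la z^*,d\ra-c\|d\|^2\;\mbox{ for all }d\in X.
\end{equation}
As ${\cal V}$ is a convex cone, $\nu(z-s(y,a))\le\nu(z)+sr$ for $(y,a,r)\in{\cal V}$ and $s>0$. Combining this with \eqref{prox} and letting $s\downarrow0$ proves \eqref{mult1}.

It remains to locate $z^*$. Take $(y_i,a_i,r_i)\in{\cal V}$ such that $z_i:=z+(y_i,a_i)$ satisfies $I(z_i)+r_i\le\nu(z)+1/i$. By \eqref{prox},
\begin{equation}\label{prox1}
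I(z_i+d)-\la z^*,d\ra+c\|d\|^2\ge I(z_i)-1/i\;\mbox{ for all }d\in X.
\end{equation}
The functional $d\mapsto I(z_i+d)-\la z^*,d\ra+(c+1)\|d\|^2$ can be minimized separately for each $t$ and in the $\R^k$-component. Measurable selection gives a minimizer $d_i$. It belongs to $X$, since its first component is bounded by $\sqrt m+|\xi(t)|$. The minimum is at most $I(z_i)$, so \eqref{prox1} yields $\|d_i\|^2\le1/i$. By Fermat's rule, the first component of $z^*-2(c+1)d_i$ lies in $\Sigma(t)$ a.e., and the second is a regular subgradient of $\ell^0$. A subsequence of $d_i$ tends to zero a.e., which finishes the proof. \h

\section{Adapted Stratifications and Their Construction}\label{geom}

Fix an open ball $\Omega\subset\R^n$. A {\em stratification} of $\Omega$ means here a finite partition into tame embedded ${\cal C}^2$ submanifolds. Let $M(x)$ be the stratum containing $x$, let $E(x)$ be its tangent space, and let $P(x)$ be the orthogonal projector onto $E(x)$. The restriction of $F$ to a stratum $M$ is denoted by $F_M$, so that $\gph F_M=\gph F\cap(M\times\R^n)$.

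Let $w$ be an $L$-Lipschitzian vector field with flow $\Phi^w_s$. Gronwall's inequality gives
\begin{equation}\label{gron}
\big|\Phi^w_s(x)-\Phi^w_s(x')-(x-x')\big|\le\big(e^{L|s|}-1\big)|x-x'|.
\end{equation}
If $w$ has compact support in $\Omega$ and is tangent to all the strata, then its flow preserves each stratum. Indeed, by uniqueness an orbit spends an open set of times in each stratum, and $\R$ is connected.

\begin{definition}[\bf admissible fields and adapted stratifications]\label{adm}
A Lipschitzian vector field $w$ with compact support in $\Omega$ is {\sc admissible} if its restriction to each stratum is a ${\cal C}^1$ tangent field, and if for every $R>0$ there are $c,s_0>0$ such that
\begin{equation}\label{adm1}
F(x)\cap R\B\subset F\big(\Phi^w_s(x)\big)+c|s|\B\;\mbox{ for all }x\in\Omega,\;|s|\le s_0.
\end{equation}
The stratification is {\sc adapted} to $F$ if the values of admissible fields span $E(x)$ at every $x\in\Omega$.
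\end{definition}

The constant in \eqref{adm1} does not depend on $x$, although the Lipschitz modulus of $F$ on a stratum may blow up near its boundary. For example, a rotation field about the origin, suitably cut off, is admissible for the planar friction law $\partial|\cdot|$.

Admissible fields remain admissible when a compact-valued Lipschitzian multifunction is added to $F$. Hence the kinks of a Lipschitzian perturbation need not be stratified. For \eqref{SP} with a polyhedron $C$, the relative interiors of the faces and the complement of $C$ give an adapted stratification. The admissible fields can be taken as cut-off constant vectors tangent to a face.

In the general case we rely on the following theorem from \cite[Section~1]{par}; see also \cite{mos}.

\medskip\noindent
{\bf Lipschitz stratification theorem.} {\em Let $X\subset\R^N$ be a compact subanalytic set with finitely many given compact subanalytic subsets. There are compact subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=X$ with these properties.

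{\rm(a)} Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional submanifold of class at least ${\cal C}^2$. Its connected components are called strata, and each given subset is a union of strata.

{\rm(b)} If $Y$ is compact and $X^{j-1}\subset Y\subset X^j$, then every Lipschitzian vector field on $Y$ tangent to the strata extends to such a field on $X^j$.}

\begin{theorem}[\bf existence of adapted stratifications]\label{strat}
Under {\rm(H1)}, every open ball $\Omega$ has a stratification adapted to $F$.
\end{theorem}
{\bf Proof.} We proceed in three steps.\\[0.5ex]
{\bf Step~1:} {\em The cone over the graph.} Consider the tame set
$$
Z:=\big\{(x,r,rv)\in\R^n\times\R\times\R^n\;\big|\;r>0,\;v\in F(x)\big\}.
$$
Since $\gph F$ is closed, $\overline Z\cap\{r>0\}=Z$. Identify $\R^n$ with $\R^n\times\{0\}\times\{0\}$, and let $X\subset\R^{2n+1}$ be the closed ball with the same center and radius as $\Omega$. Take a Lipschitz stratification of $X$ with the given subsets $\partial X$, $X\cap\overline Z$, and $X\cap\R^n$. The strata contained in $\Omega$ form a stratification of $\Omega$. We show that it is adapted.\\[0.5ex]
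{\bf Step~2:} {\em Fields that are smooth on each stratum.} Let $W$ be an $L$-Lipschitzian tangent field on $X^j$, and put $S:=X^j\setminus X^{j-1}$. We claim that an arbitrarily small change on $S$ makes it ${\cal C}^1$ there, while keeping it tangent and Lipschitzian on $X^j$.

Let $Q(z)$ be the projector onto the tangent space of $S$. The manifold $S$ is closed in the open set $D:=\R^{2n+1}\setminus X^{j-1}$. Choose a positive continuous function $\delta$ on $D$ so small that for every $z\in S$:
\begin{itemize}
\item $\delta(z)\le\dist(z;X^{j-1})$ and $\delta(z)\|DQ(z)\|\le1$;
\item any $z'\in S$ with $|z-z'|\le\delta(z)$ is joined to $z$ in $S$ by a path of length at most $2|z-z'|$.
\end{itemize}
Extend $W$ to $\R^{2n+1}$ with the same Lipschitz constant. Mollification and a partition of unity give a smooth $\widehat W$ on $D$ with $|\widehat W-W|\le\delta$ and $\|D\widehat W\|\le L+1$. Replace $W$ on $S$ by $Q\widehat W$.

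The change equals $Q(\widehat W-W)$ on $S$ and zero on $X^{j-1}$. It is bounded by $\delta$ and has Lipschitz constant at most $2L+2$ along paths in $S$. For $z,z'\in S$ with $|z-z'|\le\max\{\delta(z),\delta(z')\}$, use the path. For all other pairs in $X^j$, use the bound by $\delta$. Thus the change is Lipschitzian on $X^j$, which proves the claim.

Now fix $x_0\in\Omega$ in a stratum of dimension $j$, and fix $e\in E(x_0)$. Start with the field equal to $0$ on $X^{j-1}$ and to $e$ at $x_0$. Extend it by (b) and smooth it as above, successively on $X^j,X^{j+1},\dots,X$. Finally multiply it by a smooth cut-off function that is supported in the interior of $X$ and equals $1$ at $x_0$. The resulting field $W$ is Lipschitzian, is tangent and ${\cal C}^1$ on every stratum, and has $W(x_0)$ as close to $e$ as we wish. Its flow preserves $\R^n$ and $\overline Z$. Let $w$ be its restriction to $\R^n$.\\[0.5ex]
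{\bf Step~3:} {\em Verification of \eqref{adm1}.} Let $L$ be a Lipschitz constant of $W$. Take $s$ so small that $\lambda:=(e^{L|s|}-1)(1+R)\le1/2$. Let $x\in\Omega$, $v\in F(x)\cap R\B$, and $r>0$, and put
$$
(x',r',y'):=\Phi^W_s(x,r,rv)\in\overline Z.
$$
Applying \eqref{gron} to the points $(x,r,rv)$ and $(x,0,0)$ gives
$$
|x'-\Phi^w_s(x)|\le\lambda r,\qquad|r'-r|\le\lambda r,\qquad|y'-rv|\le\lambda r.
$$
Hence $r'\ge r/2$, the vector $v':=y'/r'$ belongs to $F(x')$, and
$$
|v'-v|\le\frac{|y'-rv|+|r-r'|\,|v|}{r'}\le2\lambda(1+R).
$$
Let $r\downarrow0$. Then $x'\to\Phi^w_s(x)$, and any cluster point of $v'$ lies in $F(\Phi^w_s(x))$. This proves \eqref{adm1}. So $w$ is admissible, and the values of admissible fields at $x_0$ are dense in $E(x_0)$. \h

\medskip
We now record how admissible fields deform arcs. For admissible $w_1,\dots,w_k$ and $\alpha\in\R^k$ put
$$
\Phi(\alpha,x):=\Phi^{w_1}_{\alpha_1}\circ\dots\circ\Phi^{w_k}_{\alpha_k}(x).
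$$
This mapping is locally Lipschitzian, preserves each stratum $M$, and is ${\cal C}^1$ on $\R^k\times M$. Derivatives in $x$ are taken along $M(x)$. By \eqref{gron} and \eqref{adm1}, uniformly in $x\in\Omega$ as $\alpha\to0$,
\begin{gather}
\partial_{\alpha_j}\Phi(\alpha,x)=w_j(x)+O(|\alpha|),\qquad D_x\Phi(\alpha,x)v=v+O(|\alpha|\,|v|)\;\mbox{ for }v\in E(x),\label{unif}\\
\dist\big(v;F(\Phi(\alpha,x))\big)=O(|\alpha|)\;\mbox{ for }v\in F(x)\cap R\B.\label{unifF}
\end{gather}
For fixed $x$ and $v\in E(x)$, the variational equation on $M(x)$ gives
\begin{equation}\label{point}
D_x\Phi(\alpha,x)v=v+\sum_j\alpha_jDw_j(x)v+o(|\alpha|).
\end{equation}

\begin{lemma}[\bf linearization along a stratum]\label{lin}
Assume {\rm(H1)} and fix an adapted stratification. Let $x\in\Omega$, $v\in F(x)$, $M:=M(x)$, and let $\pi$ be the nearest point projection onto $M$ near $x$. Then $F_M$ is inner semicontinuous at $x$ relative to $M$, and
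$$
\rho(y,z):=\dist\big(z;F(\pi(y))\big)
$$
is Lipschitzian around $(x,v)$. Its directional derivative $\psi_{x,v}(h,b)$ at $(x,v)$ exists and is Borel in $(x,v,h,b)$. Every $(\zeta,p)\in\partial\psi_{x,v}(0,0)$ satisfies
\begin{equation}\label{lin1}
\zeta\in E(x),\qquad|p|\le1,\qquad(\zeta,p)\in N\big((x,v);\gph F_M\big).
\end{equation}
For each admissible $w$ and $R>0$, the numbers $\la\zeta,w(x)\ra$ are bounded uniformly over all such $x,v,\zeta$ with $|v|\le R$.
\end{lemma}
{\bf Proof.} Take admissible fields whose values at $x$ form a basis of $E(x)$. By the inverse function theorem, any $y,y'\in M$ near $x$ are related by $y'=\Phi(\alpha,y)$ with $|\alpha|=O(|y-y'|)$. By \eqref{unifF}, for each $R$ there is $c$ such that $F(y)\cap R\B\subset F(y')+c|y-y'|\B$ near $x$. This gives the inner semicontinuity and the Lipschitz property of $\rho$. The difference quotients of $\rho$ are bounded tame functions of the step, so they converge. The limit is tame in all its variables, and hence Borel.

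By Lemma~\ref{blow}, $\partial\psi_{x,v}(0,0)\subset\partial\rho(x,v)$. Let $(\zeta,p)\in\widehat\partial\rho(y,z)$, and let $z_0$ be a point of $F(\pi(y))$ nearest to $z$. Then $|p|\le1$, and
$$
\rho(y',z+z'-z_0)\le|z-z_0|=\rho(y,z)\;\mbox{ whenever }z'\in F(\pi(y')).
$$
So $(\zeta,p)$ is a regular normal to $\gph(F\circ\pi)$ at $(y,z_0)$. Passing to the limit gives $\partial\rho(x,v)\subset N((x,v);\gph(F\circ\pi))$. In tubular coordinates, $\gph(F\circ\pi)$ is the product of $\gph F_M$ and the normal space. This yields \eqref{lin1}.

Finally, apply \eqref{adm1} with radius $R+1$ to the points $\pi(x+\tau h)$ and $\Phi^w_{\tau s}(\pi(x+\tau h))$, in both directions. Letting $\tau\downarrow0$ gives
$$
\big|\psi_{x,v}(h+sw(x),b)-\psi_{x,v}(h,b)\big|\le c|s|\;\mbox{ for all }h,b,s,
$$
where $c$ depends only on $w$ and $R$. Therefore $|\la\zeta,w(x)\ra|\le c$. \h

\section{Optimality Conditions for Discontinuous Inclusions}\label{optim}

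Let $\Omega$ be an open ball containing $\ox([0,T])$. The main result holds for every adapted stratification of $\Omega$, and Theorem~\ref{strat} guarantees that there is one.

\begin{theorem}[\bf maximum principle for calm minimizers]\label{main}
Assume {\rm(H1)--(H3)} and fix a stratification of $\Omega$ adapted to $F$. Then there are $(a_0,a_T)\in\partial\ell(\ox(0),\ox(T))$, a number $H$, and measurable functions $p,\zeta\colon[0,T]\to\R^n$ with $|p(t)|\le K$ and $\zeta(t)\in E(\ox(t))$ that satisfy the following conditions.\\[1ex]
$\bullet$ {\sc Euler-Lagrange inclusion:}
\begin{equation}\label{EL}
\big(\zeta(t),p(t)\big)\in N\big((\ox(t),\dot\ox(t));\gph F_{M(\ox(t))}\big)\;\mbox{ for a.e. }t.
\end{equation}
$\bullet$ {\sc Adjoint equation:} For every admissible field $w$, the function $\la p(t),w(\ox(t))\ra$ agrees a.e.\ with a Lipschitzian function $m_w$ on $[0,T]$, and
\begin{equation}\label{adj}
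\dot m_w(t)=\big\la\zeta(t),w(\ox(t))\big\ra+\Big\la p(t),\frac{d}{dt}w(\ox(t))\Big\ra\;\mbox{ for a.e. }t.
\end{equation}
$\bullet$ {\sc Transversality conditions:} For every admissible field $w$,
\begin{equation}\label{trans}
m_w(0)=\la a_0,w(\ox(0))\ra,\qquad m_w(T)=-\la a_T,w(\ox(T))\ra.
\end{equation}
$\bullet$ {\sc Junction condition:} For every $t_0\in[0,T]$ there are $p_0\in E(\ox(t_0))$ and $c>0$ with
\begin{equation}\label{junc}
\big|P(\ox(t_0))p(t)-p_0\big|\le c|t-t_0|\;\mbox{ for a.e. }t.
\end{equation}
$\bullet$ {\sc Maximization and constancy of the Hamiltonian:}
\begin{equation}\label{max}
\la p(t),\dot\ox(t)\ra=\max\big\{\la p(t),v\ra\;\big|\;v\in F(\ox(t))\cap E(\ox(t))\big\}=H\;\mbox{ for a.e. }t.
\end{equation}
If $F$ is convex-valued, the maximum can be taken over all of $F(\ox(t))$.
\end{theorem}
{\bf Proof.} For a.e.\ $t$, the arc $\ox$ is differentiable at $t$, and $t$ is a density point of the set of times spent in $M(\ox(t))$. At such $t$ we have $\dot\ox(t)\in E(\ox(t))$, and derivatives of composite arcs, when they exist, can be computed by the chain rule on the stratum.

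Write $\psi(t,\cdot):=\psi_{\ox(t),\dot\ox(t)}$. By the Arzel\`a-Ascoli theorem, the blow-ups of $\ell$ at $(\ox(0),\ox(T))$ converge locally uniformly to a Lipschitzian function $\ell^0$ along some sequence $\tau\downarrow0$. From now on $\tau$ runs through this sequence.\\[0.5ex]
{\bf Step~1:} {\em Construction of variations.} A variation consists of:
\begin{itemize}
\item admissible fields $w_1,\dots,w_k$ and a Lipschitzian function $\chi\colon[0,T]\to\R^k$;
\item a function $\omega\in L^\infty([0,T])$ with zero integral;
\item finitely many $\lambda_i\ge0$ and $c_i\in L^\infty([0,T];\R^k)$ such that $v_i:=\dot\ox+\sum_jc_{ij}w_j(\ox)\in F(\ox)$ a.e.
\end{itemize}
Associate with it the bounded functions
\begin{equation}\label{hb}
h:=\sum_j\chi_jw_j(\ox),\qquad b:=\dot h-\omega\dot\ox-\sum_i\lambda_i(v_i-\dot\ox).
\end{equation}
The pairs $(h,b)$ form a convex cone, since the lists in two variations can be concatenated.

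For small $\tau$, divide $[0,T]$ into equal intervals. Let the disjoint sets $A_i$ consist of subintervals that occupy the fraction $\tau\lambda_i$ of each of them. As the division is refined, the characteristic function ${\bf1}_{A_i}$ converges weakly$^*$ to $\tau\lambda_i$. We may therefore choose it so fine that
$$
\beta_\tau(t):=\tau\chi(t)+\sum_i\int_0^t\big({\bf1}_{A_i}(s)-\tau\lambda_i\big)c_i(s)\,ds\quad\mbox{satisfies}\quad\|\beta_\tau-\tau\chi\|_\infty\le\tau^2.
$$
Define
$$
x_\tau(t):=\Phi\big(\beta_\tau(t),\ox(t)\big),\qquad s_\tau(t):=t+\tau\int_0^t\omega(r)\,dr,\qquad\hat x_\tau:=x_\tau\circ s_\tau^{-1}.
$$
These arcs are Lipschitzian, and $s_\tau$ is a bi-Lipschitzian bijection of $[0,T]$. Moreover, $x_\tau(t)\in M(\ox(t))$ for all $t$, and $(x_\tau-\ox)/\tau\to h$ uniformly.\\[0.5ex]
{\bf Step~2:} {\em Estimate of the defect.} We claim that $\hat x_\tau\to\ox$ in $W^{1,1}$ and that for every continuous $e\colon[0,T]\to\R^n$,
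\begin{equation}\label{defect}
\limsup_{\tau\downarrow0}\frac1\tau\int_0^T\dist\big(\dot{\hat x}_\tau-\tau e;F(\hat x_\tau)\big)ds\le\int_0^T\psi(t,h,b-e)\,dt.
\end{equation}
The present proof uses only $e=0$. With the derivatives of $\Phi$ evaluated at $(\beta_\tau(t),\ox(t))$, put
$$
y_\tau:=D_x\Phi\,\dot\ox+\tau\,\partial_\alpha\Phi\Big(\dot\chi-\sum_i\lambda_ic_i\Big).
$$
By \eqref{unif} and \eqref{point}, the quotients $(y_\tau-\dot\ox)/\tau$ are uniformly bounded and converge a.e.\ to $b+\omega\dot\ox$. Off $\bigcup_iA_i$ we have $\dot x_\tau=y_\tau$. On $A_i$ we have
$$
\dot x_\tau=y_\tau+\partial_\alpha\Phi\,c_i=v_i+O(\tau)
$$
uniformly. The sets $A_i$ have measure $O(\tau)$, so $\dot x_\tau\to\dot\ox$ in $L^1$. Approximating $\dot\ox$ by continuous functions shows that $\dot\ox\circ s_\tau^{-1}\to\dot\ox$ in $L^1$. Hence $\hat x_\tau\to\ox$ in $W^{1,1}$.

After the substitution $s=s_\tau(t)$, the integral on the left of \eqref{defect} becomes
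$$
\int_0^T(1+\tau\omega)\dist\Big(\frac{\dot x_\tau}{1+\tau\omega}-\tau\,e\circ s_\tau;\,F(x_\tau)\Big)dt.
$$
On $A_i$ the integrand is $O(\tau)$, by \eqref{unifF} applied to $v_i$. These sets thus contribute $O(\tau^2)$. The remaining part is at most the integral over all of $[0,T]$ with $\dot x_\tau$ replaced by $y_\tau$. Divided by $\tau$, that integrand is uniformly bounded, by \eqref{unifF} applied to $\dot\ox$. It converges a.e.\ to $\psi(t,h,b-e)$ by Lemma~\ref{lin}, because $x_\tau(t)$ stays in $M(\ox(t))$. Dominated convergence proves \eqref{defect}.\\[0.5ex]
{\bf Step~3:} {\em Construction of the multipliers.} Substitute $\hat x_\tau$ into \eqref{calm1}, divide by $\tau$, and use \eqref{defect}. For every variation we get
\begin{equation}\label{primal}
\ell^0\big(h(0),h(T)\big)+K\int_0^T\psi(t,h,b)\,dt\ge0.
\end{equation}
Apply Lemma~\ref{mult} to $K\psi$ and to the cone of triples $((h,b),(h(0),h(T)),0)$. Its boundedness hypothesis follows from Lemma~\ref{lin}, since $\dot\ox$, $\chi$, and $b$ are bounded. We obtain $(\zeta(t),p(t))\in K\partial\psi(t,0)$ and $(a_0,a_T)$ such that
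\begin{equation}\label{dual}
\la a_0,h(0)\ra+\la a_T,h(T)\ra+\int_0^T\big(\la\zeta,h\ra+\la p,b\ra\big)dt\ge0
\end{equation}
for every variation. Lemma~\ref{blow} gives $(a_0,a_T)\in\partial\ell(\ox(0),\ox(T))$. Lemma~\ref{lin} gives $|p|\le K$, $\zeta\in E(\ox)$, and \eqref{EL}.\\[0.5ex]
{\bf Step~4:} {\em Verification of the adjoint, transversality, and junction conditions.} Take a single admissible field $w$, the functions $\pm\chi$, and $\omega=0$, $\lambda_i=0$. Then \eqref{dual} becomes
$$
\chi(0)\la a_0,w(\ox(0))\ra+\chi(T)\la a_T,w(\ox(T))\ra+\int_0^T\dot\chi\la p,w(\ox)\ra dt+\int_0^T\chi\Big(\la\zeta,w(\ox)\ra+\Big\la p,\frac d{dt}w(\ox)\Big\ra\Big)dt=0.
$$
The factor of $\chi$ in the last integral is essentially bounded by Lemma~\ref{lin}. The du Bois-Reymond lemma now yields \eqref{adj} and \eqref{trans}. Since $p$ is bounded and $m_w$, $w$, $\ox$ are Lipschitzian,
$$
\la p(t),w(\ox(t_0))\ra=m_w(t_0)+O(|t-t_0|)\;\mbox{ for a.e. }t.
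$$
Applying this to fields whose values form a basis of $E(\ox(t_0))$ gives \eqref{junc}.\\[0.5ex]
{\bf Step~5:} {\em Verification of \eqref{max}.} With $\chi=0$ and $\lambda_i=0$, inequality \eqref{dual} shows that $\int_0^T\omega\la p,\dot\ox\ra dt=0$ for every $\omega$ with zero integral. Hence $\la p,\dot\ox\ra$ is a.e.\ equal to a constant $H$.

Suppose the maximization fails on a set of positive measure. Measurable selection gives $v(t)\in F(\ox(t))\cap E(\ox(t))$ with $\la p,v-\dot\ox\ra>0$ there. Each stratum is covered by countably many compact sets, on each of which some finite list of admissible fields is a tangent frame. We can thus pass to a subset $A$ of positive measure on which $v-\dot\ox=\sum_jc_{1j}w_j(\ox)$ with $c_1$ bounded. Put $c_1=0$ off $A$, and take $\lambda_1=1$, $\chi=0$, $\omega=0$. Then \eqref{dual} gives $\int_A\la p,v-\dot\ox\ra dt\le0$, a contradiction.

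Finally, let $F$ be convex-valued. A regular normal $(\zeta',p')$ to $\gph F_M$ at $(x',v')$ satisfies $\la p',v-v'\ra\le0$ for all $v\in F(x')$. This inequality passes to limiting normals by the inner semicontinuity of $F_M$. So \eqref{EL} gives the maximization over $F(\ox(t))$. \h

\medskip
While $\ox$ stays in an open stratum, \eqref{adj} says that $p$ is locally Lipschitzian with $\dot p=\zeta$. Then \eqref{EL} is the extended Euler-Lagrange inclusion, without the usual convex hull. At an isolated switching time, \eqref{junc} and \eqref{max} are the familiar hybrid conditions: the jump is normal to the stratum and the Hamiltonian is continuous. The theorem asserts them at all times, including accumulation points of switchings.

The next result ties the whole of $p$, including its normal component, to the sensitivity of the problem. For $e\in L^1([0,T];\R^n)$ put
$$
V(e):=\inf\big\{\ell(x(0),x(T))\;\big|\;\dot x\in F(x)+e\;\mbox{ a.e.}\big\}.
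$$
If $V$ is Lipschitzian around $0$, its Michel-Penot derivative \cite{mp}
$$
V^\diamond(d):=\sup_{z\in L^1}\limsup_{\tau\downarrow0}\frac{V(\tau z+\tau d)-V(\tau z)}{\tau}
$$
is continuous and sublinear. It coincides with the G\^ateaux derivative at $0$ when the latter exists.

\begin{theorem}[\bf sensitivity relation]\label{sens}
In Theorem~{\rm\ref{main}}, suppose also that $\ox(\cdot)$ is a global minimizer and that $V$ is $K$-Lipschitzian around $0$ in $L^1$. Then the multipliers can be chosen so that, in addition,
$$
-\int_0^T\la p,d\ra dt\le V^\diamond(d)\;\mbox{ for all }d\in L^1.
$$
In particular, $p=-\nabla V(0)$ if $V$ is G\^ateaux differentiable at $0$.
\end{theorem}
{\bf Proof.} Fix a variation and a continuous $e$. Select measurably a point of $F(\hat x_\tau)$ nearest to $\dot{\hat x}_\tau-\tau e$. The definition of $V$ and its Lipschitz continuity give, for small $\tau$,
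$$
\ell\big(\hat x_\tau(0),\hat x_\tau(T)\big)+K\int_0^T\dist\big(\dot{\hat x}_\tau-\tau e;F(\hat x_\tau)\big)ds\ge V(\tau e)\ge V(0)-\tau V^\diamond(-e)-o(\tau).
$$
By \eqref{defect}, inequality \eqref{primal} improves to
$$
\ell^0\big(h(0),h(T)\big)+K\int_0^T\psi(t,h,b-e)\,dt+V^\diamond(-e)\ge0.
$$
In Step~3, use the convex cone of triples $((h,b-e),(h(0),h(T)),r)$ with $r\ge V^\diamond(-e)$. Taking $e=0$ gives \eqref{dual}, and hence all the previous conclusions. Taking $h=b=0$ gives the new inequality for continuous $d=-e$, and density extends it to $L^1$. \h

\medskip
Two examples show the limits of Theorem~\ref{main}.

\medskip\noindent
{\em Calmness cannot be omitted.} The arc $\ox(t)=t^2$ minimizes $-x(1)$ subject to $\dot x=2\sqrt{|x|}$ and $x(0)=0$. Take the stratification whose only point stratum is the origin. Then \eqref{trans} and \eqref{max} force $p(t)=1/t$, which is unbounded.

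\medskip\noindent
{\em The adjoint function need not have bounded variation.} Let $J$ be the rotation of $\R^2$ by a right angle. For $x=(s,y)\in\R\times\R^2$ and $T=1$ put
$$
F(s,y):=\{(1,v)\mid sv=Jy\},\qquad\ell\big(x(0),x(1)\big):=|x(0)|+y_1(1).
$$
Every Lipschitzian arc satisfies $\frac d{dt}|y|\le\dist(\dot x;F(x))$ a.e., so $\ox(t)=(t,0)$ is a calm minimizer. The sets $\{s>0\}$, $\{s<0\}$, $\{s=0,\,y\ne0\}$, and $\{0\}$ give an adapted stratification. The conditions yield $\dot p_y=Jp_y/t$ on $(0,1]$ and $p_y(1)=(-1,0)$. Thus $p_y$ winds around the unit circle infinitely often as $t\downarrow0$.

\section{Sweeping Processes with Dry Friction and Sliding Modes}\label{sweep}

We now verify calmness for two classes of systems. In both, the control set $U$ is nonempty and compact. The vector fields $g$, $f$, $b_j$ below are continuous and bounded on $\R^n\times U$, and Lipschitzian in $x$ uniformly in $u$.

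\medskip\noindent
{\bf Class (A): sweeping processes with discontinuous perturbations.} Here
\begin{equation}\label{A}
F(x):=-N(x;C)-\bigcup_{u\in U}\big[g(x,u)+\partial_x\theta(x,u)\big].
\end{equation}
The function $\theta$ is continuous, convex in $x$, and Lipschitzian in $x$ uniformly in $u$. The closed set $C$ is uniformly prox-regular: for some $r>0$,
\begin{equation}\label{pr}
\la\eta,y-x\ra\le\frac{|\eta|}{2r}|y-x|^2\;\mbox{ for all }x,y\in C,\;\eta\in N(x;C).
\end{equation}
The choice $\theta(x,u)=\sum_i\mu_i(u)|B_ix-d_i(u)|$ with $\mu_i\ge0$ describes Coulomb friction with controlled coefficients and controlled support velocities.

\medskip\noindent
{\bf Class (B): Filippov systems with several switching surfaces.} With ${\rm Sign}:=\partial|\cdot|$ on $\R$, let
\begin{equation}\label{Bcl}
F(x):=\Big\{f(x,u)+\sum_{j=1}^kb_j(x,u)\vartheta_j\;\Big|\;u\in U,\;\vartheta_j\in{\rm Sign}\,\sigma_j(x)\Big\}.
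\end{equation}
The functions $\sigma_j$ have bounded Lipschitzian gradients. We impose a dominance condition of the kind used in sliding mode control \cite{ut}: for some $\kappa>0$,
\begin{equation}\label{dom}
\la\nabla\sigma_j,b_j\ra+\sum_{i\ne j}|\la\nabla\sigma_i,b_j\ra|\le-\kappa\;\mbox{ on }\R^n\times U,\quad j=1,\dots,k.
\end{equation}
The directions of the jumps may depend on the control. Sliding, crossing, and grazing are all allowed.

\begin{proposition}[\bf stability under forcing]\label{stab}
Let $F$ belong to class {\rm(A)} or {\rm(B)}. There is $c>0$ with the following property. Let $e,e'$ lie in the unit ball of $L^1$, let $\dot x\in F(x)+e$ a.e., and let $y_0\in\dom F$. Then some solution of $\dot y\in F(y)+e'$ with $y(0)=y_0$ satisfies
$$
\|x-y\|_\infty\le c\big(|x(0)-y_0|+\|e-e'\|_{L^1}\big).
$$
\end{proposition}
{\bf Proof.} Select a measurable control $u(\cdot)$ generating $x$, and let $y$ be a solution with the same control. It exists by \cite{et} in class (A) and by \cite{fil} in class (B). Indeed, for fixed $u(\cdot)$ the right-hand side, apart from the normal cone, is integrably bounded, convex- and compact-valued, measurable in $t$, and upper semicontinuous in the state.

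In class (A), let $\eta$ and $\eta'$ be the normal reactions of $x$ and $y$. Since $x$ stays in $C$, \eqref{pr} gives $\la\eta,\dot x\ra=0$ a.e. Therefore
\begin{equation}\label{bound}
|\eta|\le c_0+|e|\quad\mbox{and}\quad|\dot x|\le c_0+|e|,
\end{equation}
where $c_0$ bounds $g+\partial_x\theta$. The same holds for $y$. Let $L$ be the Lipschitz constant of $g$. By \eqref{pr} and the monotonicity of $\partial_x\theta(\cdot,u)$,
$$
\frac d{dt}|x-y|\le\Big(L+\frac{|\eta|+|\eta'|}{2r}\Big)|x-y|+|e-e'|.
$$
Gronwall's inequality gives the claim.

In class (B), let $\delta_j$ be the difference of the selections $\vartheta_j$ for $x$ and $y$. Put $d_i:=\sigma_i(x)-\sigma_i(y)$ and $\gamma:=|x-y|+|e-e'|$. Then
$$
\dot d_i=\sum_j\la\nabla\sigma_i(x),b_j(x,u)\ra\delta_j+O(\gamma).
$$
Since Sign is monotone, there are $s_i\in{\rm Sign}\,d_i$ with $s_i\delta_i=|\delta_i|$. We have $\frac d{dt}|d_i|=s_i\dot d_i$ a.e., because $\dot d_i=0$ a.e.\ on $\{d_i=0\}$. If $c_1$ bounds all the $|b_j|$, then \eqref{dom} and the dynamics give
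$$
\frac d{dt}\sum_i|d_i|\le-\kappa\sum_j|\delta_j|+O(\gamma),\qquad\frac d{dt}|x-y|\le c_1\sum_j|\delta_j|+O(\gamma).
$$
Apply Gronwall's inequality to $|x-y|+(c_1/\kappa)\sum_i|d_i|$. \h

\begin{corollary}[\bf maximum principle for free-endpoint problems]\label{cor}
Let $F$ belong to class {\rm(A)} or {\rm(B)}, with all its data tame. Let $\varphi$ be Lipschitzian and $x_0\in\dom F$. Suppose that $\ox(\cdot)$ minimizes $\varphi(x(T))$ among the trajectories that start at $x_0$ and are uniformly close to $\ox(\cdot)$. Then the conclusions of Theorem~{\rm\ref{main}} hold for some $K$, with $a_T\in\partial\varphi(\ox(T))$. If $\ox(\cdot)$ is a global minimizer, those of Theorem~{\rm\ref{sens}} hold as well, where $V(e)$ is the optimal value of the forced problem with $x(0)=x_0$.
\end{corollary}
{\bf Proof.} The graph of $F$ is tame. It is closed because $U$ is compact, the normal cone mapping has a closed graph, and the remaining terms are bounded with closed graphs. The arc $\ox$ is Lipschitzian by \eqref{bound} in class (A) and by boundedness in class (B).

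Let $L_\varphi>0$ be a Lipschitz constant of $\varphi$. Put $K:=cL_\varphi$ and $\ell(a,b):=\varphi(b)+K|a-x_0|$. An arc $x$ with finite defect $D:=\int_0^T\dist(\dot x;F(x))dt$ solves $\dot x\in F(x)+e$ with $\|e\|_{L^1}=D$. Fix a small $\delta>0$. If $D\le\delta$ and $x$ is close to $\ox$, Proposition~\ref{stab} gives a trajectory $y$ from $x_0$ that is uniformly close to $\ox$. Then
$$
\varphi(\ox(T))\le\varphi(y(T))\le\ell\big(x(0),x(T)\big)+KD.
$$
If $D>\delta$, then \eqref{calm1} holds as soon as $|x(T)-\ox(T)|\le c\delta$. This proves (H3).

For $\|e\|_{L^1}\le1$, Proposition~\ref{stab} also shows that replacing the condition $x(0)=x_0$ by the penalty in $\ell$ leaves $V(e)$ unchanged, and that $V$ is $K$-Lipschitzian. \h

\medskip
Class (A) is closed under convexification. By Carath\'eodory's theorem, it suffices to take as new controls $n+1$ points of $U$ with their weights. Thus strong local minimizers of the relaxed problem satisfy the maximization condition over the whole velocity set.

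Consider the setting of \cite{mn}, where $C$ is a polyhedron and $\theta=0$. The solution map is then Lipschitzian with respect to $\max_t|\int_0^te\,|$, by \cite{di} and Gronwall's inequality, and so is $V$. For global minimizers with tame data, the adjoint function of Theorem~\ref{sens} therefore agrees a.e.\ with a function of bounded variation.

\section{Applications to Robotics}\label{applic}

We conclude with the two features of the robot model mentioned in Section~\ref{intro}, taken one at a time.

\medskip\noindent
{\bf Disk robots in contact.} For $k$ disks of radius $R$, the exact configuration set is
$$
C:=\big\{(x^1,\dots,x^k)\in\R^{2k}\;\big|\;|x^i-x^j|\ge2R\;\mbox{ for }i\ne j\big\}.
$$
It is semialgebraic. By \cite{mv}, it is uniformly prox-regular, and its normal cone is generated by the negative gradients of the active distances. So Corollary~\ref{cor} applies to \eqref{SP} for every $k$ and all tame $g$ and $U$ as in class (A). Close-packed clusters with linearly dependent contacts are included.

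If the sets $g(x,U)$ are convex, the maximization condition says that $\bar u(t)$ minimizes $\la p(t),g(\ox(t),\cdot)\ra$ over $U$ and that
$$
\big\la p^i(t)-p^j(t),\ox^j(t)-\ox^i(t)\big\ra\ge0\;\mbox{ for each touching pair and a.e. }t.
$$
Equality holds for the pairs that carry a positive contact force.

\medskip\noindent
{\bf A robot with Coulomb friction.} Let $z,v\in\R^2$ be the position and the velocity, with
$$
\dot z=v,\qquad\dot v\in u-\mu\,\partial|v|,\qquad u\in U,
$$
where $\mu>0$ and $U\ni0$ is convex, compact, and tame. After a truncation outside a large ball, this system belongs to class (A). The sets $\{v\ne0\}$ and $\{v=0\}$ give an adapted stratification.

Let $(z,v)$ be a minimizer as in Corollary~\ref{cor}. Write $p=(p_z,p_v)$ and $\hat v:=v/|v|$. Testing \eqref{adj} with translations in $z$ shows that $p_z$ is constant on $[0,T]$. While the robot moves,
\begin{equation}\label{fr}
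\dot p_v=-p_z+\frac{\mu}{|v|}\big(p_v-\la p_v,\hat v\ra\hat v\big).
\end{equation}
For a.e.\ time at rest, the maximization condition gives $H=0=\max_{u\in U}\la p_v,u\ra+\mu|p_v|$, and hence $p_v=0$.

Condition \eqref{junc} says nothing about $p_v$ at a stop. Nevertheless, the theorem determines its incoming value. Suppose that $v\ne0$ on an interval $(t_1,t_0)$ and $v(t_0)=0$. Suppose also that $\hat v$ has finite variation there and that $\dot v(t)\to a\ne0$ as $t\uparrow t_0$. Then
\begin{equation}\label{stop}
\lim_{t\uparrow t_0}p_v(t)=H\,\frac{a}{|a|^2}.
\end{equation}
To prove this, put $\beta:=\la p_v,J\hat v\ra$. By \eqref{fr},
$$
\dot\beta=\frac{\mu}{|v|}\beta+r,\quad\mbox{where }\;r:=-\la p_z,J\hat v\ra+\la p_v,J\dot{\hat v}\ra\;\mbox{ is integrable}.
$$
Since $v$ is Lipschitzian, $\int^{t_0}dt/|v|=\infty$. As $\beta$ is bounded, variation of constants gives $|\beta(t)|\le\int_t^{t_0}|r|\,ds\to0$. Because $\hat v\to-a/|a|$, the component of $p_v$ orthogonal to $a$ tends to zero. Constancy of the Hamiltonian reads $\la p_z,v\ra+\la p_v,\dot v\ra=H$, so $\la p_v,a\ra\to H$. This proves \eqref{stop}. In particular, if the robot rests on a set of times of positive measure, then $p_v$ tends to zero at every such stop.

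\end{document}
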